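# DIAGONAL RELAXATION WITH ONE FIXED MATRIX: A FOURTH-ROOT BOUND FOR MONOTONE SEMILINEAR SYSTEMS WITH A SYMMETRIZABLE M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $Lx+f(x)=0$, where $L$ is diagonally symmetrizable with nonpositive off-diagonal entries and nonnegative row sums, and $f$ acts componentwise with slopes in $[1,\kappa]$. Standard methods that solve linear systems with only one fixed matrix need of order $\kappa^{1/2}$ solves per digit. We show that diagonal relaxation lowers this to $O(\kappa^{1/4})$ for every Newton system. From any starting point, $O(\kappa^{1/4}\log\kappa\,\log^2(\kappa/\delta))$ solves reduce the energy error in the nonlinear system to $\delta$ times the initial maximum residual. All constants are absolute, so for singularly perturbed reaction–diffusion problems they are independent of the mesh and the perturbation parameter. With $O(\log\kappa)$ fixed matrices the counts become polylogarithmic. For Newton systems and a fixed matrix $L+cI$, the exponent $1/4$ is optimal among relaxations independent of the right-hand side and of the numbering of the unknowns. Relaxations that depend only on the local slope, outside a bounded number of rows, cannot improve on the exponent $1/2$.

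## 1. INTRODUCTION

We study the nonlinear system

$$(1.1)\qquad F(x)=Lx+f(x)=0,\qquad f(x)=(f_1(x_1),\dots,f_n(x_n))^T,$$

under two assumptions, which hold throughout.

**A1.** $L_{ij}\le0$ for $i\ne j$, the row sums of $L$ are nonnegative, and $\mu_iL_{ij}=\mu_jL_{ji}$ for some $\mu_i>0$ with $\sum_i\mu_i=1$.

**A2.** $1\le (f_i(s)-f_i(t))/(s-t)\le\kappa$ for all $i$ and $s\ne t$, where $\kappa\ge2$.

The lower bound 1 in A2 is a normalization. Such systems arise from $-\varepsilon^2\Delta u+b(z,u)=0$, discretized by central differences on any tensor-product mesh or by lumped linear elements on a nonobtuse mesh. The $\mu_i$ are then normalized cell volumes, and $\varepsilon$ is absorbed in $L$. Stiff reactions and penalized constraints make $\kappa$ large.

Each step of the Newton method requires the solution of a system

$$(1.2)\qquad Js=b,\qquad J=L+V,\qquad V\text{ diagonal},\quad 1\le V_{ii}\le\kappa,$$

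with a new $V$. To avoid refactorization one can keep a single matrix $A$.

*Algorithm FN:* (Fixed-matrix iteration)

Choose $x^0$. For $k=0,1,2,\dots$

- Step 1. Solve $As^k=-F(x^k)$.
- Step 2. Set $x^{k+1}=x^k+s^k$.

With $A=L+\frac{\kappa+1}2I$ this takes $O(\kappa)$ solves per digit.Krejić and Lužanin [12] proposed to keep $A$ but multiply the right-hand side by $I-\alpha_k(F'(x^k)-A)$, with a scalar $\alpha_k$. This is their MRV method. They closed their paper by suggesting a diagonal matrix in place of $\alpha_k$, particularly for singularly perturbed problems. As computing $n$ good parameters seemed too expensive, they suggested adjusting only a few rows. This raises the question of how much diagonal relaxation can gain, and whether the parameters can be found cheaply.

The best general guarantee known to us for one fixed matrix is $O(\kappa^{1/2})$ solves per digit. It is attained by:

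- conjugate gradients or Chebyshev iteration preconditioned with $A$, in the linear case [7, 15];
- accelerated gradient descent [14];
- Peaceman–Rachford splitting [11, 13], whose counterpart for composites is the scheme of Eyre and Milton [9].

For sums of general convex functions accessed through gradients and proximal maps, this order is optimal [17]. For general linear systems, Krylov methods are likewise optimal in the matrix-vector model [8]. Zhang and White [19] found that ADMM accelerated by GMRES typically takes about $\kappa^{1/4}$ iterations, but its worst-case bound remains $\kappa^{1/2}$.

We show that under A1 and A2 the square root can be replaced by a fourth root in the worst case. Fix $A=L+\sqrt\kappa\,I$.

1. Every system (1.2) can be solved to relative energy error $\delta$ with $O(\kappa^{1/4}\log(1/\delta))$ solves with $A$. The remaining work is a proportional number of products with $L$ and componentwise operations. All $n$ relaxation parameters are found with $O(\log\kappa)$ of these solves (Theorem 3.2).
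2. For (1.1), $O(\kappa^{1/4}\log\kappa\,\log^2(\kappa/\delta))$ solves give energy error at most $\delta\|F(x^0)\|_\infty$. The starting point is arbitrary and $f$ need not be differentiable. The method uses one-dimensional averages of the $f_i$ (Theorem 4.2).
3. With $m$ fixed matrices, $\kappa^{1/4}$ becomes $m^3\kappa^{1/(2m+2)}$ in both bounds. For $m=\lceil\log\kappa\rceil$ this is $O(\log^3\kappa)$.
4. For (1.2), the exponents $1/4$ and $1/2$ are lower bounds in the two classes of relaxations described in the abstract (Theorem 5.2).

Our measure of cost is the number of solves with matrices chosen before $f$ is known. It is the relevant measure when a factorization or a fast transform solver is already available. Methods that rebuild a preconditioner from the graph of $L$ achieve nearly linear arithmetic cost for (1.2) and for obstacle problems [5, 16], and we do not claim to improve those bounds.

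Several tools are borrowed. Our weights are related to the landscape function [10], and (2.5) below is a variant of the effective potential inequality of [1]. We also use the stable decomposition argument of subspace correction [18] and an averaging argument of multiplicative weights type [2]. Section 4 combines smoothing by convolution [4] with Newton steps bounded in the maximum norm, as in [6]; see also [3].

Section 2 introduces the method for (1.2) and analyzes it for admissible parameters, which are constructed in Section 3. Section 4 treats the nonlinear system. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2. CONVERGENCE RESULT FOR THE NEWTON SYSTEM

Let $\langle u,v\rangle=\sum_i\mu_iu_iv_i$, with norm $\|u\|$, and write $\|u\|_S^2=\langle u,Su\rangle$. Self-adjointness and the order $\preceq$ of quadratic forms refer to this inner product.

Products, quotients and inequalities of vectors are componentwise. A vector also denotes the corresponding diagonal matrix, and a scalar also denotes a constant vector. The vector of ones is $\mathbf 1$, logarithms are natural, and $C$ stands for absolute constants. Put
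$$q(\chi)=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$

Let $1\le c\le\kappa$. We call a vector $g>0$ *admissible for the shift $c$* if

$$(2.1)\qquad \frac1{12}\le p+\frac gV\le1,\qquad\text{where } p=(L+c)^{-1}g.$$

Its *relaxation vector* is $\varphi=\max\{0,1-12p\}$.

Fix $m\ge1$ and put $\rho=\kappa^{1/(m+1)}$ and $c_j=\rho^j$. The fixed matrices are $A_j=L+c_j$ for $1\le j\le m$. They do not depend on $V$.

*Algorithm DR:* (Diagonal relaxation for $Js=b$)

- Step 1. For $j=1,\dots,m$, find an admissible vector for $c_j$, with associated vectors $p_j$ and $\varphi_j$. Set $W_j=c_jp_j$. Also set $W_{m+1}=V$ and $\varphi_{m+1}=\mathbf 1$.
- Step 2. For $j=1,\dots,m+1$, put $J_j=L+c_{j-1}+W_j$. Let $R_j$ be the operator given by Chebyshev iteration for $J_j$, preconditioned with $A_{\min\{j,m\}}$, with enough steps that $\frac12J_j^{-1}\preceq R_j\preceq\frac32J_j^{-1}$.
- Step 3. Solve $Js=b$ by Chebyshev iteration, using $\sum_j\varphi_jR_j\varphi_j$ as approximate inverse.

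For $m=1$ and $c=\sqrt\kappa$, the method rests on the approximation
$$J^{-1}\approx\varphi\,(L+1+cp)^{-1}\varphi+(L+V+c)^{-1}.$$
Relative to $L+c$, the matrix $J$ may have condition number $\kappa$. Each of the two matrices inverted on the right has relative condition number at most $2\sqrt\kappa$.

For a pair $e=\{i,i'\}$ with $i<i'$, write
$$w_e=-\mu_iL_{ii'}\ge0,\qquad \Delta u=u_i-u_{i'},\qquad \bar u=(u_i+u_{i'})/2.$$
Then

$$(2.2)\qquad \langle u,Lv\rangle=\sum_ew_e\,\Delta u\,\Delta v+\langle(L\mathbf 1)u,v\rangle .$$

Put $\Gamma(\theta,u)=\sum_ew_e(\Delta\theta)^2\,\overline{u^2}$. Since $\Delta(\theta u)=\bar\theta\Delta u+\bar u\Delta\theta$ and $\bar u^2\le\overline{u^2}$,

$$(2.3)\qquad \|\theta u\|_L^2\le2\|u\|_L^2+2\Gamma(\theta,u)\qquad\text{if }0\le\theta\le1.$$

The first two lemmas are standard.

**Lemma 2.1.** *Let $W>0$ be a vector and $S=L+W$.*

(a) *$S^{-1}$ has nonnegative entries, and $|r|\le W$ implies $|S^{-1}r|\le1$.*

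(b) *If $g\ge0$ and $S^{-1}g\le1$ on the support of $g$, then $S^{-1}g\le1$ everywhere.*

(c) *$\|hu\|_S^2=\sum_ew_eh_ih_{i'}(\Delta u)^2+\langle hu^2,Sh\rangle$ for all vectors $h,u$. In particular, $S\succeq(Sh)/h$ if $h>0$.*

*Proof.* If $z$ has a positive maximum at $i$, then $(Sz)_i>0$. This proves (b), and shows that $Sz\le0$ implies $z\le0$. Part (a) follows because $S\mathbf 1\ge W$. Part (c) follows by expanding both sides with (2.2). $\square$

**Lemma 2.2** (see [15]). *Let $S,P$ be self-adjoint and positive definite, with $\alpha S^{-1}\preceq P\preceq\beta S^{-1}$. Then $k$ Chebyshev steps started from zero apply each of $P$ and $S$ at most $k$ times. They define a self-adjoint operator $R$ with*
$$(1-\tau)S^{-1}\preceq R\preceq(1+\tau)S^{-1},\qquad \tau=2q(\beta/\alpha)^k.$$
*Equivalently, $\|Rb-S^{-1}b\|_S\le\tau\|S^{-1}b\|_S$ for all $b$.*

The next lemma shows that the vector $cp$, which is bounded by $c$, can stand in for $V$ after multiplication by $\varphi$.

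**Lemma 2.3.** *Let $g$ be admissible for $c$. Then, for all $u$,*

$$(2.4)\qquad 0\le p<1,\qquad 0\le1-\varphi\le12p,$$
$$(2.5)\qquad \langle cp\,u,u\rangle\le\|u\|_J^2,$$
$$(2.6)\qquad \Gamma(\varphi,u)+\langle V\varphi^2u,u\rangle\le576\,\|u\|_{L+cp}^2 .$$

*Proof.* Lemma 2.1(a) and (2.1) give (2.4), together with
$$g\le V(1-p),\qquad V\varphi\le12g,\qquad \varphi\le1-p,\qquad|\Delta\varphi|\le12|\Delta p|.$$
Since $Lp=g-cp$,
$$J(\mathbf 1-p)=L\mathbf 1-g+cp+V(1-p)\ge cp .$$
Lemma 2.1(c) with $h=1-p$ now gives (2.5).

For (2.6) we use a Caccioppoli argument. Take the inner product of $Lp=g-cp$ with $(1-p)u^2$, and use (2.2) together with
$$\Delta\big((1-p)u^2\big)=2(1-\bar p)\bar u\,\Delta u-\overline{u^2}\,\Delta p.$$
The result is
$$\Gamma(p,u)+\langle g(1-p)u,u\rangle=2\sum_ew_e(1-\bar p)\bar u\,\Delta p\,\Delta u+\langle(L\mathbf 1+c)\,p(1-p)u,u\rangle .$$
Because $2|\bar u\,\Delta p\,\Delta u|\le\frac12(\Delta p)^2\,\overline{u^2}+2(\Delta u)^2$, we obtain
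$$\tfrac12\Gamma(p,u)+\langle g(1-p)u,u\rangle\le2\|u\|_L^2+\langle cp\,u,u\rangle\le2\|u\|^2_{L+cp}.$$
The left side of (2.6) is at most $144\,\Gamma(p,u)+12\langle g(1-p)u,u\rangle$, and (2.6) follows. $\square$

**Theorem 2.4.** *With the data of Algorithm DR, put $B=\sum_{j=1}^{m+1}\varphi_jJ_j^{-1}\varphi_j$. Then*
$$\frac1{C_0m^3}\,J^{-1}\preceq B\preceq C_0m\,J^{-1},\qquad C_0=5000.$$

*Proof.* By (2.3) and (2.6), $\|\varphi_ju\|_J^2\le1154\|u\|_{J_j}^2$ for $j\le m$. The same inequality is trivial for $j=m+1$. Thus $J^{1/2}\varphi_jJ_j^{-1/2}$ has squared norm at most 1154, and so does its adjoint. This says that $\varphi_jJ_j^{-1}\varphi_j\preceq1154J^{-1}$. Summation gives the upper bound.

For the lower bound set $\varphi_0=0$ and
$$\theta_j=(1-\varphi_{j-1})\prod_{l=j+1}^{m+1}\varphi_l,\qquad j=1,\dots,m+1.$$
Then $0\le\theta_j\le1$, and the sum $\sum_j\varphi_j\theta_j$ telescopes to $\mathbf 1$. We estimate the three parts of $\|\theta_ju\|^2_{J_j}$.

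First, (2.5) and (2.6) give $\Gamma(\varphi_l,u)\le1152\|u\|_J^2$. Since $|\Delta\theta_j|\le\sum_{l=1}^m|\Delta\varphi_l|$, inequality (2.3) yields
$$\|\theta_ju\|_L^2\le(2+2304m^2)\|u\|_J^2.$$

Second, $c_{j-1}\|\theta_ju\|^2\le12\|u\|_J^2$. For $j=1$ this holds because $c_0=1\le V$. For $j>1$ it follows from $\theta_j^2\le12p_{j-1}$ and (2.5).

Third, $\langle W_j\theta_ju,\theta_ju\rangle\le\langle W_ju,u\rangle\le\|u\|_J^2$.

Adding these estimates gives $\sum_j\|\theta_ju\|_{J_j}^2\le C_0m^3\|u\|_J^2$. Given $r$, take $u=J^{-1}r$. By the Cauchy–Schwarz inequality,
$$\|u\|_J^2=\sum_j\langle\varphi_jr,\theta_ju\rangle\le\langle r,Br\rangle^{1/2}(C_0m^3)^{1/2}\|u\|_J .$$
Hence $\langle r,J^{-1}r\rangle\le C_0m^3\langle r,Br\rangle$. $\square$

The size of $C_0$ is mostly the price of the loose condition (2.1). To see this, take the exact weight $\varphi=c(J+c)^{-1}\mathbf 1\in(0,1]^n$ and $W=J\varphi=c(1-\varphi)$. Lemma 2.1(c) gives $W\preceq J$ and $\|\varphi u\|_J^2\le\|u\|^2_{L+W}\le2\|u\|_J^2$. The same proof then shows
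$$\tfrac19J^{-1}\preceq\varphi(L+W)^{-1}\varphi+(J+c)^{-1}\preceq2J^{-1}.$$
We use (2.1) because it can be satisfied at a cost independent of $n$.

## 3. THE CHOICE OF THE RELAXATION VECTOR

Condition (2.1) must hold in every component. An iteration that converges in the energy norm would guarantee this only after a number of steps depending on the mesh. We use the maximum principle instead. Write
$$Gg=(L+c)^{-1}g+g/V.$$

*Algorithm W:* (Weights)

Set $g^0=\mathbf 1$ and $T=\lceil2\log_2(3\kappa)\rceil$. For $t=0,\dots,T-1$

- Step 1. Solve $(L+c)p^t=g^t$.
- Step 2. For each $i$, set $g_i^{t+1}=2g_i^t$ if $(Gg^t)_i\le1$, and $g_i^{t+1}=g_i^t/2$ otherwise.

Return $g=\frac1{3T}\sum_{t<T}g^t$ and $p=\frac1{3T}\sum_{t<T}p^t$.

Each right-hand side is thus a diagonal modification of the previous one.

**Theorem 3.1.** *For $1\le c\le\kappa$ and $1\le V\le\kappa$, Algorithm W returns an admissible vector.*

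*Proof.* The matrix $G$ has nonnegative entries. It also has the following property: if $h\ge0$ and $Gh\le1$ on the support of $h$, then $Gh\le1$ everywhere. Indeed, $(L+c)^{-1}h\le1$ everywhere by Lemma 2.1(b), and $Gh=(L+c)^{-1}h$ outside the support.

We claim that $Gg^t\le3$ for $0\le t\le T$. Lemma 2.1(a) gives $Gg^0\le2$. Let $h$ agree with $g^t$ on the rows that are doubled and vanish elsewhere. On its support $Gh\le Gg^t\le1$, so $Gh\le1$ everywhere. Since $g^{t+1}=\frac12g^t+\frac32h$, the claim follows by induction.

Suppose that row $i$ is halved $N$ times. Then
$$2^{T-2N}=g_i^T\le3V_i\le3\kappa,$$
so $N\ge T/4$. At each of these $N$ steps $(Gg^t)_i>1$. The average of $(Gg^t)_i$ over $t<T$ therefore lies in $[\frac14,3]$. Division by 3 gives (2.1). $\square$

**Theorem 3.2.** *Assume A1, $1\le V\le\kappa$ and $0<\delta\le\frac12$. For every $b$, Algorithms DR and W produce $s$ with $\|s-J^{-1}b\|_J\le\delta\|J^{-1}b\|_J$ using at most*
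$$C\,m^3\kappa^{1/(2m+2)}\log(1/\delta)$$
*solves with $A_1,\dots,A_m$. The same bound holds for the number of products with $L$ and of componentwise vector operations. In particular, $C\kappa^{1/4}\log(1/\delta)$ solves with the single matrix $L+\sqrt\kappa$ suffice.*

*Proof.* Step 1 takes $mT\le Cm^2\sqrt\rho$ solves, because $\log\kappa\le(2m+2)\sqrt\rho$.

As $0\le W_j\le c_j$, we have
$$\rho^{-1}A_j\preceq J_j\preceq2A_j\quad(j\le m),\qquad A_m\preceq J_{m+1}\preceq2\rho A_m .$$
By Lemma 2.2, each $R_j$ can be applied with $C\sqrt\rho$ solves.

The operator $\sum_j\varphi_jR_j\varphi_j$ lies between $\frac12B$ and $\frac32B$. By Theorem 2.4, Lemma 2.2 applies to Step 3 with $\beta/\alpha=3C_0^2m^4$. Thus $Cm^2\log(1/\delta)$ outer steps suffice, and each takes $Cm\sqrt\rho$ solves. $\square$

No regularity of $V$ has been used. Its entries may jump between 1 and $\kappa$ on arbitrary sets of nodes.

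## 4. GLOBAL CONVERGENCE FOR THE NONLINEAR SYSTEM

Write $\|u\|_+=\|u\|_{L+1}$ for the energy norm and $\|u\|_-=\|u\|_{(L+1)^{-1}}$ for its dual. Then $\|u\|_-\le\|u\|\le\|u\|_+$ and $\|u\|\le\|u\|_\infty$.

The map $F$ is the gradient of a strongly convex function, with $\langle F(x)-F(y),x-y\rangle\ge\|x-y\|_+^2$. It therefore has a unique zero $x^*$, and

$$(4.1)\qquad\|x-x^*\|_+\le\|F(x)\|_- .$$

Let $x^0$ be given, with $M=\|F(x^0)\|_\infty>0$. We have $F(x^0)=(L+\bar V)(x^0-x^*)$ for a diagonal matrix of divided differences $1\le\bar V\le\kappa$. Lemma 2.1(a) gives $|x^0-x^*|\le M$.

Outside $[x_i^0-M,x_i^0+M]$, replace $f_i$ by its continuous extension with slope 1. This preserves A2, $x^*$ and (4.1). Until the end of the proof of Theorem 4.2, $f$ and $F$ denote the modified maps.

For $\eta>0$ define, componentwise,
$$f_\eta(y)=\frac12\int_{\mathbb R}f(y+\eta z)e^{-|z|}\,dz,\qquad v_\eta=f_\eta' .$$
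These scalar integrals do not involve $L$, and we regard them as available. They are explicit when the $f_i$ are piecewise polynomial. Put $\Lambda=1+\log\kappa$ and
$$\gamma=\frac1{20\Lambda},\qquad \eta_k=4\kappa M(1-\gamma)^k,\qquad K=\Big\lceil\frac1\gamma\log\frac{10\kappa^2}\delta\Big\rceil,\qquad\sigma=\frac\delta{6K\kappa^{5/2}} .$$

*Algorithm NDR:* (Newton-like method with diagonal relaxation)

Set $y^0=x^0$ and $r^0=Lx^0+f_{\eta_0}(x^0)$. For $k=0,\dots,K-1$

- Step 1. Put $V^k=v_{\eta_k}(y^k)$. Solve $(L+V^k)s^k=-r^k$ by Algorithm DR, to relative energy error $\sigma$.
- Step 2. Obtain $t^k$ by clipping the components of $s^k$ to $[-\eta_k/4,\eta_k/4]$.
- Step 3. Set $x^{k+1}=x^k+s^k$, $\;y^{k+1}=y^k+t^k$ and
$$r^{k+1}=f_{\eta_{k+1}}(y^{k+1})-f_{\eta_k}(y^k)-V^kt^k .$$

Two sequences are kept because the linear solves are accurate only in the energy norm, while the nonlinearity must be controlled in every component.

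**Lemma 4.1.** *In each component, $1\le v_\eta\le\kappa$ and $|f_\eta-f|\le\kappa\eta$. Moreover,*
$$\Big|\log\frac{v_\eta(y+t)}{v_\eta(y)}\Big|\le\frac{|t|}\eta,\qquad|\partial_\eta f_\eta|\le\Lambda v_\eta,\qquad|\eta\,\partial_\eta v_\eta|\le\Lambda v_\eta .$$

*Proof.* The first two claims follow from A2. The third follows from
$$v_\eta(y)=\frac1{2\eta}\int f'(\xi)e^{-|\xi-y|/\eta}\,d\xi.$$
Let $Z=\frac12\int f'(y+\eta z)|z|e^{-|z|}dz$. Differentiation gives $|\partial_\eta f_\eta|\le Z$ and $\eta\,\partial_\eta v_\eta=Z-v_\eta$. Finally,
$$0\le Z\le v_\eta\log\kappa+\frac\kappa2\int\max\{0,|z|-\log\kappa\}\,e^{-|z|}dz=v_\eta\log\kappa+1\le\Lambda v_\eta.\qquad\square$$

**Theorem 4.2.** *Assume A1, A2 and $0<\delta\le\frac12$. For every $x^0$ with $F(x^0)\ne0$, Algorithm NDR gives*
$$\|x^K-x^*\|_+\le\delta\,\|F(x^0)\|_\infty$$
*with at most $C\,m^3\kappa^{1/(2m+2)}\log\kappa\,\log^2(\kappa/\delta)$ solves with $A_1,\dots,A_m$.*

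*Proof.* We first show by induction that

$$(4.2)\qquad|r^k|\le\tfrac14\eta_kV^k .$$

The modified nonlinearity satisfies $|f(y)-f(x^0)-(y-x^0)|\le(\kappa-1)M$ for all $y$. The kernel is even, so $|f_{\eta_0}(x^0)-f(x^0)|\le(\kappa-1)M$. Hence $|r^0|\le\kappa M=\eta_0/4$, which gives (4.2) for $k=0$.

For the inductive step fix a component, omit its index, and let $v=V^k$. If $|y-y^k|\le\eta_k/4$ and $\eta_{k+1}\le\eta\le\eta_k$, Lemma 4.1 gives
$$\Big|\log\frac{v_\eta(y)}v\Big|\le\frac14+\frac{\Lambda\gamma}{1-\gamma}\le0.31 .$$
Split $r^{k+1}$ into the Taylor remainder of $f_{\eta_k}$ and the change caused by reducing $\eta$. By Lemma 4.1,
$$|r^{k+1}|\le\big(e^{1/4}-\tfrac54\big)\eta_kv+\gamma\Lambda e^{0.31}\eta_kv\le0.11\,\eta_kv .$$
On the other hand,
$$\tfrac14\eta_{k+1}V^{k+1}\ge\tfrac14\cdot0.95\,e^{-0.31}\eta_kv\ge0.17\,\eta_kv .$$
This proves (4.2).

Let $J=L+V^k$ and $\hat s=-J^{-1}r^k$. By (4.2) and Lemma 2.1(a), $|\hat s|\le\eta_k/4$. Hence
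$$\|\hat s\|_J^2=-\langle r^k,\hat s\rangle\le\kappa\eta_0^2/16=\kappa^3M^2,$$
and so
$$\|s^k-\hat s\|_J\le\zeta:=\sigma\kappa^{3/2}M .$$
Since $\hat s$ lies in the clipping box, $|t^k-s^k|\le|s^k-\hat s|$. It follows that $\|x^K-y^K\|\le K\zeta$.

Next consider $d^k=Lx^k+f_{\eta_k}(y^k)-r^k$. We have $d^0=0$ and
$$d^{k+1}-d^k=Ls^k+V^kt^k+r^k=J(s^k-\hat s)+V^k(t^k-s^k).$$
Both terms on the right have dual norm at most $\sqrt\kappa\,\zeta$, because $J\preceq\kappa(L+1)$ and $(V^k)^2\preceq\kappa J$. Thus $\|d^K\|_-\le2K\sqrt\kappa\,\zeta$.

Finally,
$$F(x^K)=d^K+r^K+\big(f(y^K)-f_{\eta_K}(y^K)\big)+\big(f(x^K)-f(y^K)\big).$$
By the choice of $\sigma$ and $K$,
$$\|F(x^K)\|_-\le3K\kappa\zeta+\tfrac54\kappa\eta_K\le\tfrac12\delta M+\tfrac12\delta M.$$
The error bound follows from (4.1). The count follows from Theorem 3.2, since $K\le C\log\kappa\,\log(\kappa/\delta)$ and $\log(1/\sigma)\le C\log(\kappa/\delta)$. $\square$

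Restarting gives linear convergence in the maximum norm, at the price of one logarithm of the mesh.

**Corollary 4.3.** *Let $\nu=1/\min_i\mu_i$ and $0<\delta\le1/(\kappa\nu)$. A point $x$ with $\|F(x)\|_\infty\le\delta\|F(x^0)\|_\infty$ can be found with*
$$C\,m^3\kappa^{1/(2m+2)}\log\kappa\,\log(\kappa\nu)\log(1/\delta)$$
*solves with $A_1,\dots,A_m$.*

*Proof.* Run Algorithm NDR with tolerance $(\kappa\nu)^{-4}$. Its output $x$ satisfies $\|x-x^*\|_\infty\le\sqrt\nu\,(\kappa\nu)^{-4}M$. With the original $F$, put $x'=x-A_1^{-1}F(x)$. For suitable diagonal matrices of divided differences $\bar V,\hat V$,
$$x'-x^*=A_1^{-1}(c_1-\bar V)(x-x^*),\qquad F(x')=(\hat V-c_1)(x'-x).$$
Since $\|A_1^{-1}\|_\infty\le1$, we get $\|F(x')\|_\infty\le2\kappa^2\|x-x^*\|_\infty\le M/(\kappa\nu)$. Repeat this $\lceil\log(1/\delta)/\log(\kappa\nu)\rceil$ times. $\square$

## 5. COMPARISON WITH OTHER RELAXATIONS

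Fix $c>0$ and $A=L+c$. A *scheme of length $k$* for (1.2) starts from $b$. It forms new vectors by addition, by multiplication with diagonal matrices, and by at most $k$ applications of $L$ or $A^{-1}$ in total. We do not charge for finding the diagonal matrices. We consider two classes.

- A scheme is *invariant* if each of its diagonal matrices is a scalar times a matrix determined by $(\mu,L,V)$, through a rule that commutes with renumbering of the unknowns. The scalars may depend on all the data. Algorithm DR with $m=1$ is invariant.
- A scheme is *pointwise outside $\ell$ rows* if, outside one set of at most $\ell$ rows, each of its diagonal matrices has equal entries in rows with equal $V_i$. The entries may otherwise depend on all the data.

The second class contains MRV with any parameters $\alpha_k$, conjugate gradients preconditioned with $A$, and Peaceman–Rachford splitting with any Krylov acceleration, all started from zero.

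**Lemma 5.1.** *Let $\mathcal R$ be a finite-dimensional affine space of real functions on a set $\Sigma$. Suppose that $\sup_\Sigma|r|>\tau>0$ for every $r\in\mathcal R$. Then there are finitely many points $z_j\in\Sigma$ and weights $\pi_j>0$ with sum 1 such that $\sum_j\pi_jr(z_j)^2>\tau^2$ for every $r\in\mathcal R$.*

*Proof.* The closed sets $\{r:|r(z)|\le\tau\}$, $z\in\Sigma$, have empty intersection, and some finite intersection of them is compact. So finitely many of them, at points $z_j$, already have empty intersection.

Separate the affine space of vectors $(r(z_j))_j$ from the cube of radius $\tau$. This gives numbers $a_j$ with $\sum|a_j|=1$ and $\sum a_jr(z_j)>\tau$ for all $r$. Take $\pi_j=|a_j|$, discard zero weights, and apply the Cauchy–Schwarz inequality. $\square$

We also use the extremal property of Chebyshev polynomials. Let $r$ have degree at most $k$, where $k\ge1$, and let $r(z_*)=1$ at a point outside a compact interval. Let $\chi>1$ be the ratio of the distances from $z_*$ to the two endpoints. Then, on the interval,

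$$(5.1)\qquad\max|r|\ge\frac2{q(\chi)^k+q(\chi)^{-k}}>q(\chi)^k .$$

**Theorem 5.2.** *Let $\kappa>6$, $c>0$ and $k,\ell\ge1$.*

(a) *There is a system (1.2) satisfying A1 on which every invariant scheme of length $k$ has relative energy error at least $q(\sqrt\kappa)^k$.*

(b) *There is a system (1.2) satisfying A1 on which every scheme of length $k$ that is pointwise outside $\ell$ rows has relative energy error at least $\frac12q(\kappa/6)^{k+1}$.*

*Proof.* (a) Choose $v\in\{1,\kappa\}$ with $\chi=\max\{c/v,v/c\}\ge\sqrt\kappa$, and let $V=v$. Let $\mathcal R$ consist of the functions
$$r(\lambda)=1-(\lambda+v)\sum_{|j|\le k}a_j(\lambda+c)^j .$$
If such an $r$ is bounded on $[0,\infty)$, it is a polynomial of degree at most $k$ in $z=c/(\lambda+c)\in(0,1]$. It equals 1 at $z_*=c/(c-v)$. By (5.1), $\sup_{\lambda\ge0}|r|>\tau:=q(\sqrt\kappa)^k$ for every $r\in\mathcal R$. By Lemma 5.1 this remains true on some bounded interval $[0,\lambda_0]$.

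Take $\mu_i=1/n$ and the periodic three-point operator
$$(Lu)_i=\tfrac14\lambda_0(2u_i-u_{i-1}-u_{i+1}).$$
As $n$ runs through the powers of 2, its spectra increase to a dense subset of $[0,\lambda_0]$. Apply Lemma 5.1 to this subset. The resulting points $\lambda_j$ are all eigenvalues for one value of $n$. Choose $b$ so that the $\lambda_j$-component of $J^{-1}b$ carries the fraction $\pi_j$ of $\|J^{-1}b\|_J^2$.

The data $(\mu,L,V)$ are unchanged by cyclic renumbering. All diagonal matrices of an invariant scheme are therefore scalar, and its error is $r(L)J^{-1}b$ for some $r\in\mathcal R$. The squared relative error is $\sum\pi_jr(\lambda_j)^2>\tau^2$.

(b) For $t\in[1/\kappa,1/2]$, consider a block of two unknowns with
$$\mu=(1-t,\,t),\qquad L=\kappa\begin{pmatrix}t&-t\\t-1&1-t\end{pmatrix},\qquad V=(1,\kappa),\qquad b=(1,1)^T.$$
Its solution has $s_1=2/(2+(\kappa-1)t)$ and $s_2=\frac{\kappa+1}{2\kappa}s_1$. Hence $\|s\|_J^2=\langle b,s\rangle\le s_1$.

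Since $L/\kappa$ is a projection, the entries of both $L$ and $A^{-1}$ are affine in $t$. Now form a direct sum of such blocks. In all blocks without an exceptional row, the first component of the output is the same polynomial $P(t)$ of degree at most $k$.

The error $e$ in such a block satisfies $e_1=s_1r(t)$, where $r=1-P/s_1$. This $r$ is a polynomial of degree at most $k+1$, equal to 1 at $t_*=-2/(\kappa-1)$. By the Cauchy–Schwarz inequality,
$$e_1^2\le\frac{(J^{-1})_{11}}{1-t}\,\|e\|_J^2=\frac{2-t}{2(1-t)}\,s_1\|e\|_J^2\le\tfrac32s_1\|e\|_J^2 .$$
Thus $\|e\|_J^2\ge\frac23r(t)^2\|s\|_J^2$ in that block.

The ratio in (5.1) is
$$\frac{1/2-t_*}{1/\kappa-t_*}=\frac{\kappa(\kappa+3)}{6\kappa-2}\ge\frac\kappa6 .$$
Lemma 5.1 provides points $t_j$ and weights $\pi_j$ with $\sum\pi_jr(t_j)^2>q(\kappa/6)^{2k+2}$ for all such $r$.

Take $4\ell$ identical copies of each block $t_j$. Scale their masses so that together these copies carry the fraction $\pi_j$ of $\|J^{-1}b\|_J^2$. At least three quarters of the copies of each block contain no exceptional row. The squared relative error is therefore at least $\frac34\cdot\frac23\,q(\kappa/6)^{2k+2}$, which proves (b). $\square$

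We have $\log(1/q(\chi))\le2/(\sqrt\chi-1)$. For large $\kappa$ and small $\delta$, invariant schemes therefore need length of order $\kappa^{1/4}\log(1/\delta)$, and Theorem 3.2 attains this. Pointwise schemes need length of order $\kappa^{1/2}\log(1/\delta)$, even with arbitrary relaxation in a bounded number of rows.

## 6. CONCLUSIONS

For systems satisfying A1 and A2, diagonal relaxation changes the worst-case dependence of a fixed-matrix method on the ratio of slopes from $\kappa^{1/2}$ to $\kappa^{1/4}$, up to logarithms in the nonlinear case. The bounds of Theorems 3.2 and 4.2 are uniform in the dimension, the mesh and the perturbation parameter. Computing $n$ parameters, the difficulty anticipated in [12], takes only $O(\log\kappa)$ solves. Adding a bounded number of freely relaxed rows to a pointwise scheme is not enough in the worst case.

The results are theoretical. We have not optimized the constants or run numerical experiments, so the value of $\kappa$ from which the method pays off in practice is unknown.

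Optimality is proved only for Newton systems, one matrix $L+c$, and invariant schemes. The best exponent for $m\ge2$ matrices remains open, as does the need for the additional logarithms in Theorem 4.2.
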